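\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill\textbf{Q.E.D.}}

\begin{document}
\title{\LARGE \bf Short Proofs for Social System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wai, Scaglione and Leshem proved that, in a randomized opinion model with
stubborn agents, averaging noisy samples taken at arbitrary times gives a
consistent estimate of the mean terminal opinions. We derive their theorem
from one scalar inequality, obtained by shifting the sampling set back one
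step. The proof needs fewer hypotheses and gives an explicit rate. We also
examine the identifiability theorem that their paper states without proof.
It is false as stated: we give a counterexample, and short proofs of two
corrected forms.
\end{abstract}

\section{Introduction}
The trust that members of a social network place in one another has to be
inferred from the opinions they express. Wai, Scaglione and Leshem
\cite{wsl} proposed to do this with \emph{stubborn agents}, whose fixed
opinions keep the network away from consensus. Their method estimates the
mean terminal opinions by a time average, and then looks for the sparsest
trust matrix that explains them.

Under random interactions the opinions generally fluctuate forever
\cite{acfo}, so the method rests on an ergodic theorem. This is the theorem
proved in \cite{wsl} (Theorem~4.2 there): the time average is
asymptotically unbiased and mean square consistent, however the sampling
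times are spaced. The proof first establishes an almost sure limit for
products of random matrices, and then estimates the correlation between
every pair of samples. The simplest earlier argument we know, due to Frasca,
Ravazzi, Tempo and Ishii \cite{frti}, avoids the first step but keeps the
second.

Our main contribution is a proof that needs neither. Let $F$ be the largest
$L^2$ error of a sum of at most $N$ samples of an agent's opinion. One step
of the dynamics gives
\[
F\le \rho F+\sqrt N
\]
with $\rho<1$, and consistency follows. Section~\ref{sec:rand} proves the
full theorem in this way, using only the model and
Observation~\ref{obs:fix}.

A separate contribution concerns the identifiability statement
\cite[Theorem~3.4]{wsl}, whose proof is deferred to \cite{active}. We do
not prove it as stated, because Section~\ref{sec:ex} refutes it.
Section~\ref{sec:ssi} shows that it holds for almost all trust weights
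under the stated sparsity condition, and for all the stated weights under
a stronger sparsity condition.

\textbf{Notations}: We write $\one$ for the all-ones column, $\one_S$ for
the indicator row of a set $S$, and $\|\cdot\|_0$ for the number of
non-zero entries. For a real random variable,
$\|X\|_{L^2}=(\E X^2)^{1/2}$. Logarithms are natural, and $H$ is the binary
entropy function. Stochastic means row-stochastic.

\section{System Model}
There are $n_s$ stubborn agents and $n$ ordinary agents. We fix one issue
under discussion and condition throughout on the initial opinions. The
opinions at time $t$ form a matrix $\bm x(t)\in[0,1]^{(n_s+n)\times m}$,
with one row per agent. They evolve and are observed according to
\begin{equation}\label{eq:model}
\bm x(t+1)=\bm W(t)\bm x(t),\qquad \bm y(t)=\bm x(t)+\bm n(t).
\end{equation}
The $\bm W(t)$ are i.i.d.\ stochastic matrices with mean
$\overline{\bm W}$. The noise entries are i.i.d., have mean zero and
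variance $\sigma^2$, and are independent of the $\bm W(t)$. For a finite
non-empty set $\mathcal T$ of sampling times, the estimator is
\begin{equation}\label{eq:est}
\hat{\bm x}(\mathcal T)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\bm y(t).
\end{equation}

Several other works study such averages. Almost sure ergodic theorems
appear in \cite{acfo,rfti}, and \cite{rfti} also allows times selected by
independent coin tosses. Closest to our purpose is
\cite[Section~4.4]{frti}, which follows Ishii and Tempo \cite{it}. It is
written for pairwise gossip and consecutive times, but can be adapted to
\eqref{eq:est}. It expands the squared error, computes multi-step
conditional expectations, deduces geometric decay of the correlations, and
sums a double series.

We instead split each opinion into its one-step prediction and a martingale
difference. This splitting is standard. For consecutive times it underlies
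the Poisson equation method \cite{go}, which is applied to gossip in
\cite{xhfj}. That method relies on a telescoping sum, which an irregular
sampling set does not provide. Our observation is that a supremum over
sampling sets can take the place of the telescoping.

\section{Stubborn Agents}
With the stubborn agents listed first,
\[
\bm W(t)=\begin{pmatrix}\bm I&\bm 0\\ \bm B(t)&\bm D(t)\end{pmatrix},
\qquad
\overline{\bm W}=\begin{pmatrix}\bm I&\bm 0\\
\overline{\bm B}&\overline{\bm D}\end{pmatrix}.
\]
We keep the following standing assumption of \cite{wsl}.

\begin{assumption}\label{ass}
Every row of $\overline{\bm B}$ is non-zero. Equivalently, the largest row
sum $\rho$ of $\overline{\bm D}$ is less than $1$.
\end{assumption}

Let $\bm z$ be the stubborn agents' opinions, and define
\[
\bm P=(\bm I-\overline{\bm D})^{-1}\overline{\bm B},\qquad
\overline{\bm x}=\begin{pmatrix}\bm z\\ \bm P\bm z\end{pmatrix}.
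\]
In the notation of \cite{wsl},
$\overline{\bm x}=\overline{\bm W}^\infty\bm x(0)$.

\begin{observation}\label{obs:fix}
We have $\overline{\bm W}\,\overline{\bm x}=\overline{\bm x}$, and the
entries of $\overline{\bm x}$ lie in $[0,1]$.
\end{observation}

\emph{Proof}: The first claim follows from
$\bm P=\overline{\bm B}+\overline{\bm D}\bm P$. For the second,
$\bm P=\sum_{k\ge0}\overline{\bm D}^k\overline{\bm B}$ is non-negative, and
$\bm P\one=\one$ because
$\overline{\bm B}\one=(\bm I-\overline{\bm D})\one$. \done

\subsection{Recovering the Trust Matrix}\label{sec:ssi}
This subsection is not needed for Section~\ref{sec:rand}.

Noiseless terminal opinions determine $\bm P$ once the stubborn opinions,
collected over all issues, have rank $n_s$. The goal is to recover the
\emph{relative trusts} $(\bm B,\bm D)$. These are obtained from
$(\overline{\bm B}~\overline{\bm D})$ by setting the self-trusts to zero
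and rescaling each row to sum to one, so that
$(\bm I-\bm D)\bm P=\bm B$. The support $\Omega_i$ of the $i$th row of
$\bm B$ is known. The noiseless recovery problem is
\begin{equation}\label{eq:l0}
\begin{aligned}
\min~&\|\hat{\bm D}\|_0\\
\text{s.t.}~&(\bm I-\hat{\bm D})\bm P=\hat{\bm B},\quad
(\hat{\bm B}~\hat{\bm D})\text{ stochastic},\\
&\hat D_{ii}=0,\quad \hat B_{ic}=0\text{ for }c\notin\Omega_i .
\end{aligned}
\end{equation}
The last constraint is explicit in \cite{active}; without it
$(\bm P,\bm 0)$ would always be optimal. Also requiring $\hat B_{ic}>0$ on
$\Omega_i$, as in \cite{wsl}, changes nothing below.

Fix an integer $d>4$ and $\alpha,\beta\in(0,1)$, and let $n\to\infty$ with
$n_s=\beta n$. The \emph{placement} $\Omega_1,\dots,\Omega_n$ consists of
independent uniform $d$-subsets of the stubborn agents. Let $b_{\min}$ and
$b_{\max}$ be the smallest and largest non-zero entries of $\bm B$. For
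$\gamma\ge1$, let $C(\gamma)$ denote the condition that
$\gamma\alpha<\beta$ and
\[
H(\alpha)+\beta H\Big(\frac{\gamma\alpha}{\beta}\Big)
\le(d-1)\,\alpha\log\frac{\beta}{\gamma\alpha}.
\]
Theorem~3.4 of \cite{wsl} asserts that \eqref{eq:l0} recovers
$(\bm B,\bm D)$ as $n\to\infty$, provided that
\begin{enumerate}
\item[(H1)] each row of $\bm D$ has at most $\alpha n/2$ non-zero entries;
\item[(H2)] $C(1)$ holds strictly with $\beta-d/n$ in place of $\beta$;
\item[(H3)] $(2d-3)b_{\min}>1+2b_{\max}$.
\end{enumerate}
These hypotheses do not suffice (Proposition~\ref{prop:ex}). The following
is a corrected statement.

\begin{theorem}\label{thm:id}
Let $1\le\gamma\le d-2$ and assume $C(\gamma)$. With probability
$1-O(1/n)$ over the placement, the following holds for every support of
$\bm D$ satisfying (H1). The pair $(\bm B,\bm D)$ is the unique solution of
\eqref{eq:l0}
\begin{enumerate}
\item[(a)] for Lebesgue-almost every choice of weights on the given
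supports;
\item[(b)] for every choice of weights with $2\gamma b_{\min}>1$.
\end{enumerate}
\end{theorem}

Letting $n\to\infty$ in (H2) gives $C(1)$, so (a) needs only (H1) and (H2).
Part (b) with $\gamma=d-5/2$ covers all weights satisfying (H3). The
condition $C(d-5/2)$ holds for all small $\alpha$, since the ratio of its
two sides tends to $(d-3/2)/(d-1)$ as $\alpha\to0$.

Part (a) uses the familiar link between matchings and generic rank; see
\cite[Lemma~3.4]{kdxh} and \cite{hgb}. Part (b), like \cite{active}, draws
on expander methods for sparse recovery \cite{bgiks}. Both start from the
following lemma, proved in the Appendix. Write
$\Omega(S)=\bigcup_{j\in S}\Omega_j$.

\begin{lemma}\label{lem:exp}
Under the hypotheses of Theorem~\ref{thm:id}, with probability $1-O(1/n)$,
\begin{equation}\label{eq:exp}
|\Omega(S)\setminus\Omega_i|\ge\gamma|S|
\quad\text{whenever } i\notin S,\ |S|\le\alpha n.
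\end{equation}
\end{lemma}

\emph{Proof of Theorem~\ref{thm:id}}: Assume \eqref{eq:exp}, and let
$(\hat{\bm B},\hat{\bm D})$ be optimal. Problem \eqref{eq:l0} separates
over rows, so each row of $\hat{\bm D}$ is at least as sparse as the
corresponding row of $\bm D$. Hence the $i$th row $\bm a$ of
$\bm D-\hat{\bm D}$ has a support $S$ with $i\notin S$ and
$|S|\le\alpha n$. Since $(\bm D-\hat{\bm D})\bm P=\hat{\bm B}-\bm B$,
\begin{equation}\label{eq:ker}
(\bm a\bm P)_c=0\qquad\text{for }c\notin\Omega_i .
\end{equation}
It suffices to show that $\bm a=\bm 0$.

(a) By \eqref{eq:exp} and Hall's marriage theorem, there are distinct
$c(j)\in\Omega_j\setminus\Omega_i$ for $j\in S$. The minor
$\det(P_{j,c(k)})_{j,k\in S}$ is a rational function of the weights, which
range over a product of simplices. Take a vertex of this product at which
each ordinary agent trusts a single stubborn agent, namely $c(j)$ for
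$j\in S$. There $\bm D=\bm 0$, $\bm P=\bm B$, and the minor equals $1$. So
it is non-zero almost everywhere, simultaneously for the finitely many
pairs $(i,S)$. Then \eqref{eq:ker} forces $\bm a=\bm 0$.

(b) Put $\bm v=\bm a(\bm I-\bm D)^{-1}$, $w_j=|v_j|$ and
$\mu=\sum_{j\in S}w_j$. From $\bm v=\bm a+\bm v\bm D$ we get
$w_j\le(\bm w\bm D)_j$ for $j\notin S$. Summing gives
$\bm w\one-\mu\le\bm w\bm D\one=\bm w\one-\bm w\bm B\one$, that is,
$\bm w\bm B\one\le\mu$.

For $c\notin\Omega_i$, \eqref{eq:ker} reads $\sum_jv_jB_{jc}=0$. No term of
a vanishing sum carries more than half of the total absolute value. Thus
$(\bm w\bm B)_c\ge2b_{\min}M_c$, where
$M_c=\max\{w_j:j\in S,\ c\in\Omega_j\}$ and $\max\emptyset=0$. Applying
\eqref{eq:exp} to $S_\tau=\{j\in S:w_j>\tau\}$ yields
\[
\sum_{c\notin\Omega_i}M_c
=\int_0^\infty|\Omega(S_\tau)\setminus\Omega_i|\,d\tau\ge\gamma\mu .
\]
Hence $2\gamma b_{\min}\mu\le\bm w\bm B\one\le\mu$, which forces $\mu=0$
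and $\bm w\bm B\one=0$. All entries of $\bm B\one$ are positive, so
$\bm w=\bm 0$ and $\bm a=\bm 0$. \done

\section{Randomized Models and Time Averages}\label{sec:rand}
We now come to the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\E\,\bm x(t)\to\overline{\bm x}$. Moreover,
for every $T_o\ge0$ and every finite non-empty set $\mathcal T$ of times
$t\ge T_o$:
\begin{enumerate}
\item each entry of $\E\,\hat{\bm x}(\mathcal T)-\overline{\bm x}$ is at
most $\rho^{T_o}$ in absolute value;
\item the mean square error satisfies
\[
\E\|\hat{\bm x}(\mathcal T)-\overline{\bm x}\|_F^2
\le\frac{(n_s+n)m}{|\mathcal T|}
\Big(\frac1{(1-\rho)^2}+\sigma^2\Big).
\]
\end{enumerate}
\end{theorem}

Letting $T_o\to\infty$ in the first part and $|\mathcal T|\to\infty$ in the
second gives both conclusions of \cite[Theorem~4.2]{wsl}. That theorem also
assumes $\|\overline{\bm D}\|_2=\E\|\bm D(t)\|_2$, and it requires
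$T_o\to\infty$ for consistency. Neither restriction is needed here.

\subsection{Proof of Theorem~\ref{thm:main}}
The columns of $\bm x(t)$ evolve separately, so we may take $m=1$. Put
$\bm e(t)=\bm x(t)-\overline{\bm x}$ for $t\ge0$, and $\bm e(-1)=\bm 0$.
This error vanishes at the stubborn agents. By Observation~\ref{obs:fix},
each ordinary agent $i$ satisfies
\begin{equation}\label{eq:step}
e_i(t)=\sum_j\overline D_{ij}\,e_j(t-1)+u_i(t),\qquad t\ge0,
\end{equation}
where $\bm u(0)=\bm e(0)$ and
$\bm u(t)=\bm x(t)-\overline{\bm W}\bm x(t-1)$ for $t\ge1$. Both $e_i(t)$
and $u_i(t)$ are differences of numbers in $[0,1]$. For $t\ge1$, $\bm u(t)$
has mean zero given $\bm x(0),\dots,\bm x(t-1)$. Therefore
$u_i(0),u_i(1),\dots$ are orthogonal in $L^2$ and have norm at most $1$.

Taking expectations in \eqref{eq:step} gives $|\E e_i(t)|\le\rho^t$ by
induction. This proves $\E\,\bm x(t)\to\overline{\bm x}$ and, as the noise
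has mean zero, the first part.

For the second part, let $N=|\mathcal T|$ and define
\[
F=\sup_{i,\ |A|\le N}\Big\|\sum_{t\in A}e_i(t)\Big\|_{L^2},
\]
where $A$ ranges over deterministic sets of non-negative integers. Note
that $F\le N<\infty$. Summing \eqref{eq:step} over such a set gives
\begin{equation}\label{eq:sum}
\sum_{t\in A}e_i(t)
=\sum_j\overline D_{ij}\sum_{t\in A}e_j(t-1)+\sum_{t\in A}u_i(t).
\end{equation}
Since $\bm e(-1)=\bm 0$, each shifted sum $\sum_{t\in A}e_j(t-1)$ is one of
the sums in the definition of $F$. The last sum in \eqref{eq:sum} has norm
at most $\sqrt N$ by orthogonality. The triangle inequality now gives
\[
F\le\rho F+\sqrt N,\qquad\text{so}\qquad F\le\frac{\sqrt N}{1-\rho}.
\]
Each entry of $N^{-1}\sum_{t\in\mathcal T}\bm e(t)$ thus has mean square at
most $N^{-1}(1-\rho)^{-2}$. The independent noise adds $\sigma^2/N$, and
summing over the entries completes the proof. \done

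\begin{remark}
The proof uses only that the $\bm W(t)$ are independent and have a common
mean. Sampling sets drawn at random, independently of the dynamics and the
noise, are covered by conditioning on $\mathcal T$. We have not optimized
the dependence on $\rho$, which a correlation computation as in \cite{frti}
can improve.
\end{remark}

\section{A Counterexample}\label{sec:ex}
We show that the words ``almost every'' cannot be removed from
Theorem~\ref{thm:id}(a), even if (H3) holds and $\bm D$ is fixed before the
placement is drawn. The idea is the pigeonhole count used in coin weighing
\cite{er}.

\begin{proposition}\label{prop:ex}
There is a sequence of social systems satisfying (H1)--(H3), with $\bm D$
deterministic, for which $(\bm B,\bm D)$ is not a solution of \eqref{eq:l0}
with probability tending to one.
\end{proposition}

\emph{Proof}: For a large integer $h$, take
\[
n=2^{42}h,\quad n_s=8h,\quad d=48,\quad \alpha=2^{-40},
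\]
so that $\beta=2\alpha$. Let row $j$ of $\bm B$ be $\one_{\Omega_j}/64$.
Fix disjoint $h$-subsets $T,U$ of the ordinary agents $\{2,\dots,n\}$. Let
the first row of $\bm D$ be $(\one_T+\one_U)/(8h)$, and let every other row
be $\one_{\{1\}}/4$. Then $(\bm B~\bm D)$ is stochastic.

Hypothesis (H1) holds because $\alpha n/2=2h$, and (H3) reads
$93/64>66/64$. Since $H(\alpha)\le\alpha\log(e/\alpha)<42\alpha\log2$, the
left side of $C(1)$ is below $44\alpha\log2$, while its right side is
$47\alpha\log2$. By continuity, (H2) holds for large $h$.

Call two $h$-subsets of $\{2,\dots,n\}$ \emph{equivalent} if they give the
same sum $\sum_j\one_{\Omega_j}$. For $j\ge2$ the rows of $\bm P$ satisfy
$\bm P_j=\bm P_1/4+\one_{\Omega_j}/64$, so equivalent sets also give the
same sum $\sum_j\bm P_j$. Suppose that some $T'$ equivalent to $T$ meets
$U$. Replacing the first row of $\bm D$ by $(\one_{T'}+\one_U)/(8h)$ then
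gives a feasible point of \eqref{eq:l0} that is strictly sparser. It
remains to show that such a $T'$ exists with probability tending to one.

By symmetry, this probability is the same for all disjoint pairs $(T,U)$.
We may therefore draw the pair uniformly, independently of the placement,
and condition on the placement. Each sum $\sum_j\one_{\Omega_j}$ has $8h$
non-negative integer entries with total $48h$. So the number of equivalence
classes is at most
\[
\binom{56h}{8h}\le(7e)^{8h}\le2^{40h},
\]
whereas there are $\binom{n-1}{h}\ge2^{41h}$ sets. Thus, with probability
at least $1-2^{-h/2}$, the class of $T$ has more than $2^{h/2}$ members.

At most $n^{2\sqrt h}$ of the $h$-sets $T'$ satisfy
$|T'\setminus T|\le\sqrt h$, and $n^{2\sqrt h}<2^{h/2}$ for large $h$. So,
before revealing $U$, we can choose $T'$ equivalent to $T$ with
$|T'\setminus T|>\sqrt h$. The probability that $U$ misses $T'\setminus T$
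is at most
\[
(1-\sqrt h/n)^h\le\exp(-2^{-42}\sqrt h),
\]
which tends to zero. \done

\section{Conclusions}
The consistency theorem of \cite{wsl} follows from one step of the
dynamics, because a shifted sampling set is again a sampling set. The
identifiability statement of \cite{wsl} holds for generic weights but can
fail when all trusts in stubborn agents are equal. We have not determined
the exact sparsity threshold for recovery under all weights satisfying
(H3).

\appendix
\subsection{Proof of Lemma~\ref{lem:exp}}
We use the standard union bound for random expanders. On
$[0,\beta/\gamma]$, define
\[
g(r)=H(r)+\beta H\Big(\frac{\gamma r}\beta\Big)
-(d-1)\,r\log\frac\beta{\gamma r}.
\]
Then $g(0)=0$, $g(\alpha)\le0$ and $g(\beta/\gamma)=H(\beta/\gamma)>0$. If
$g$ were positive somewhere in $(0,\alpha)$, then $g'$ would take the signs
$+,-,+$ in this order, and $g''$ the signs $-,+$. This is impossible,
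because
\[
r\,g''(r)=d-1-\frac1{1-r}-\frac{\gamma}{1-\gamma r/\beta}
\]
is decreasing. Hence $g\le0$ on $[0,\alpha]$.

Let $2\le s\le\alpha n$, $p=\gamma s/n_s$ and $\theta=\gamma\alpha/\beta$,
so that $p\le\theta<1$. If \eqref{eq:exp} fails with $|S|=s$, then
$\Omega(S)\subseteq\Omega_i\cup J$ for some set $J$ of
$k=\lfloor\gamma s\rfloor$ stubborn agents. For fixed $i,S,J$, conditioning
on $\Omega_i$ shows that this has probability at most
\[
\Big(\frac{\gamma s+d}{n_s}\Big)^{ds}\le e^{d^2}p^{ds}.
\]
There are $n$ choices of $i$ and at most $e^{nH(s/n)}$ choices of $S$. The
number of choices of $J$ is
\[
\binom{n_s}{k}\le p^{-k}(1-p)^{k-n_s}\le\frac{e^{n_sH(p)}}{1-\theta}.
\]
With $K=e^{d^2}/(1-\theta)$, the probability of a failure of size $s$ is
therefore at most
\[
Kn\,e^{ng(s/n)}p^s\le Kn\Big(\frac{\gamma s}{\beta n}\Big)^2\theta^{s-2}.
\]
The sum of these bounds over $s\ge2$ is $O(1/n)$.

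Finally, since $\gamma\le d-2$, a failure with $S=\{j\}$ requires
$|\Omega_i\cap\Omega_j|\ge3$. This has probability at most
$\binom d3(d/n_s)^3$ for each of fewer than $n^2$ pairs, which again
totals $O(1/n)$. \done

\end{document}
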